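# A Sharp Convergence Time for Graph Shift-type Algorithms on Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Graph Shift (GS) Algorithm moves each vertex of a weighted graph to a dense subgraph. We determine its path and its speed when the vertices are $n$ independent points from a smooth density $f$ in $\mathbb R^d$, with Gaussian affinities of bandwidth $\sigma\gg\sqrt{\log n}$. From every starting vertex, the iterates first collapse onto one point, which depends only on $f$ and need not be a mode. They then climb the gradient line of $f$ through that point, in logarithmic time, with speed proportional to the square root of the slope. When the line ends at a nondegenerate mode, the climb takes
$$\exp\Big((\tau_*+o(1))\,(n/\sigma^2)^{3/(2d+4)}\Big)$$
steps of Replicator Dynamics, for an explicit constant $\tau_*>0$. This happens almost surely, even for strictly concave densities. The same law holds for dominant set clustering.

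**Keywords:** Graph Shift; dominant sets; Replicator Dynamics; average-case complexity.

## 1. Introduction

The Graph Shift (GS) Algorithm of Liu and Yan [7] seeks the dense subgraphs, or graph modes, of a weighted graph. As in mean shift, each vertex is moved to a mode, and vertices that reach the same mode form a cluster. The method extends the Dominant Sets and Pairwise Clustering (DSPC) Algorithm [12] by alternating its Replicator Dynamics with a Neighborhood Expansion.

Fan and Cao [5] studied the convergence of both algorithms through Zangwill's theorem. They also counted replicator steps on matrices with uniformly sampled entries, and found that the count at most roughly doubled as $n$ went from 100 to 3000. In clustering, however, the matrix comes from data points. We ask how many steps are needed in that case, and what path the subgraph takes through the data.

For a fixed matrix, convergence and asymptotic rates of Replicator Dynamics are classical [8, 9], but these results do not say when the asymptotic regime begins. Exponential lower bounds are known for fictitious play [11] and for follow-the-regularized-leader [1] in specially constructed potential games. On the statistical side, Marin et al. [10] relate dominant sets to density modes, and both mean shift [3] and Graph Max Shift [2] follow the gradient lines of the density. We know of no earlier superpolynomial bound for Replicator Dynamics on a sample from a fixed smooth density, and of no limit law for its path.

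Our starting point is the observation of Hofbauer, Sorin and Viossat [6] that the replicator state is nearly a best reply to its own time average. Here the state occupies a small ball of data points, and a moving ball leaves a wake in the time average. The wake balances the slope of the density, and its mass is quadratic in the speed.

The contributions are as follows.

1. We derive the limiting law of motion. It is a weighted rescaled gradient flow, in the sense of [14], in the variable $\log t$.
2. We obtain matching upper and lower bounds on the logarithm of the travel time, including the constant.
3. We show that vertices from all basins of the density are sent to the same mode.

Section 2 fixes the algorithm and the data model. Section 3 introduces a delay equation and maps the algorithm to it. Section 4 proves the law of motion, and Section 5 extends it to the DSPC Algorithm. Section 6 gives examples and Section 7 concludes. The longer proofs are in the appendices.

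## 2. Preliminaries

### 2.1 The GS Algorithm

Let $A$ be a symmetric nonnegative $n\times n$ matrix with zero diagonal. The goal is a local maximum of $g(x)=x^TAx$ on the probability simplex. Replicator Dynamics is the iteration
$$x_i(t+1)=x_i(t)\,\frac{(Ax(t))_i}{g(x(t))}.\tag{1}$$
By the Baum–Eagon inequality [4], a step strictly increases $g$ unless $x(t)$ is a fixed point.

Neighborhood Expansion forms the vector with entries $((Ax)_i-g(x))_+$ off the support of $x$ and zeros on it. It normalizes this vector to a probability vector $u$, and maximizes $g$ on the segment from $x$ to $u$.

The GS Algorithm starts from the unit vector $\mathbf 1_j$ of a vertex $j$. Since $g(\mathbf 1_j)=0$, its first move is an expansion, whose result we call $x(0)$. It then runs (1) to its limit. It stops if the limit satisfies the KKT condition $(Ax)_i\le g(x)$ for all $i$, and otherwise expands again. Arithmetic is exact, and small weights are not rounded to zero.

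### 2.2 Data model

Let $D\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $f$ be a positive $C^2$ probability density on $D$. Draw $p_1,p_2,\dots$ independently from $f$ and set
$$a_{ih}=\exp(-|p_i-p_h|^2/\sigma^2)\qquad(i\ne h),$$
where $\sigma=\sigma_n$. Put
$$r=(\sigma^2/n)^{1/(d+2)},\qquad k=nr^d=\sigma^2/r^2 .$$
The subgraph will have radius of order $r$ and about $k$ vertices. We assume throughout that
$$\sigma^2/\log n\to\infty,\qquad r\log n\to0.\tag{2}$$
This covers $\sigma=n^\beta$ for every $0<\beta<1/2$. The second condition makes the subgraph local. The first makes its sampling noise $\sqrt{(\log n)/k}$ smaller than the variation $r$ of the density across it.

Let $\omega_d$ be the volume of the unit ball, with $\omega_0=1$, and define
$$\rho(z)=\Big(\frac{d+2}{2\omega_df(z)}\Big)^{1/(d+2)},\qquad 
\kappa_d=\frac{(d+1)\,\omega_d}{(d+2)(d+4)\,\omega_{d-1}} .$$
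We use the scaled points $\xi_i=p_i/r$ and the measure $\nu=k^{-1}\sum_i\delta_{\xi_i}$. Vectors indexed by vertices are regarded as functions of $\xi_i$. The positive constants $c,C$ do not depend on $n$, $t$ or $j$.

**Lemma 1.** *Almost surely, the empirical measure of the $p_i$ converges weakly to $f$, and the following hold uniformly in $\mu\in D/r$ as $n\to\infty$.*

*(a) $\nu(B(\mu,R))\le CR^d$ for $R\ge1$, and $\nu(B(\mu,R))\ge cR^d$ for $1\le R\le2/r$.*

*(b) Fix $R$. Let $P$ be a monomial of degree at most 4. Let $T\subset B(\mu,R)$ be an intersection of at most $d+2$ sets, each a half-space, a ball of radius at most $R$, or the complement of such a ball. Then, uniformly in $T$ and with $f=0$ off $D$,*
$$\int_TP(\xi-\mu)\,d\nu=\int_TP(\xi-\mu)f(r\xi)\,d\xi+o(r).$$

*Proof.* Weak convergence is the law of large numbers. Rounding parameters to a grid of mesh $n^{-2}$ brackets the functions in (a) and (b) by $n^{O(1)}$ functions. Apply Bernstein's inequality and the Borel–Cantelli lemma. In (b) the deviation is $O(\sqrt{(\log n)/k})=o(r)$. In (a) the relative deviation is $o(1)$, and convexity gives $\operatorname{vol}(B(\mu,R)\cap D/r)\ge cR^d$ for $R\le 2/r$. ∎

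We fix such a sample from now on. For bounded $\alpha\ge0$ and $r\mu$ in a compact subset of $\operatorname{int}D$, put $\psi=(\alpha-|\xi-\mu|^2)_+$. Part (b) and Taylor's formula give
$$\begin{aligned}
\int\psi\,d\nu&=\big(\sqrt\alpha/\rho(r\mu)\big)^{d+2}+o(r),\\
\int(\xi-\mu)\psi\,d\nu&=\frac{2\omega_d\alpha^{(d+4)/2}}{(d+2)(d+4)}\,r\nabla f(r\mu)+o(r),\\
\int\psi^2\,d\nu&=\frac{8\omega_d\alpha^{(d+4)/2}}{(d+2)(d+4)}\,f(r\mu)+o(r).
\end{aligned}\tag{3}$$

### 2.3 Starting point and landing point

**Lemma 2.** *For every starting vertex $j$,*
$$x_j(0)=O(\sigma^{-2}),\qquad x_i(0)=\big(1+O(\sigma^{-2})\big)/n\quad(i\ne j).\tag{4}$$

*Proof.* The off-diagonal entries of $A$ are $1-O(\sigma^{-2})$, and $1/n\le\sigma^{-2}$. Hence $u_i=(1+O(\sigma^{-2}))/n$ for $i\ne j$, and both $g(u)$ and $(Au)_j$ equal $1-O(\sigma^{-2})$. The line search gives vertex $j$ the weight $((Au)_j-g(u))_+/(2(Au)_j-g(u))$. ∎

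Let $\eta(s)$ solve $\eta'=\Psi(\eta,s)$ with $\eta(0)=0$, where
$$\Psi(\eta,s)=\frac{\int_Dp\,\exp(2\langle p,\eta\rangle-s|p|^2)f(p)\,dp}{\int_D\exp(2\langle p,\eta\rangle-s|p|^2)f(p)\,dp}.$$

**Definition 1.** The *landing point* of $f$ is $z_0=\lim_{s\to\infty}\eta(s)/s$, which exists by Proposition 2 below. The density is *regular* if $\nabla f(z_0)\ne0$ and the gradient ascent line $\gamma$ from $z_0$ lies in $\operatorname{int}D$ and ends at a nondegenerate local maximum $z_*\in\operatorname{int}D$.

## 3. Mapping from the GS Algorithm to a Delay Equation

### 3.1 A rigidity theorem

For a Lipschitz path $q:(-\infty,\theta_0]\to\mathbb R^d$, a unit vector $e$ and $u\in\mathbb R$, define
$$M_q(\theta,e,u)=\sup_{\Delta\ge0}\ \exp(-\Delta)\big(\langle q(\theta-\Delta)-q(\theta),e\rangle-u\big)_+\ -\ (-u)_+ .$$
This function is continuous. It vanishes for $u\le-\operatorname{Lip}(q)$ and decays exponentially as $u\to\infty$. Let $de$ be surface measure on $S^{d-1}$, which is counting measure if $d=1$.

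**Theorem 1.** *Let $b\in\mathbb R^d$, and suppose that*
$$\int_{S^{d-1}}\int_{\mathbb R}e\,M_q(\theta,e,u)\,du\,de=-b\qquad\text{for all }\theta\le\theta_0.\tag{5}$$
*Then $q$ is affine, and $|q'|\,q'=(d+1)\,b/\omega_{d-1}$.*

The proof is in Appendix A.

### 3.2 Mapping

We attach three groups of quantities to the iteration (1).

**1) Current state.** Put $w(t)=kx(t)$, so that $\int w\,d\nu=1$. Its centre is $m_t=\int\xi w\,d\nu$ and its variance is $V_t=\int|\xi-m_t|^2w\,d\nu$. Its energy $E_t=-k\log g(x(t))$ is nonincreasing in $t$.

**2) Time average.** Put $y(t)=t^{-1}\sum_{l<t}w(l)$, with centre $\mu_t$ and variance $\bar V_t$. Put $\bar E_t=t^{-1}\sum_{l<t}E_l$. Then
$$\mu_{t+1}-\mu_t=(m_t-\mu_t)/(t+1).\tag{6}$$

**3) Cap and wake.** Put
$$\alpha_t=\bar E_t-\bar V_t,\qquad\varphi_t(\xi)=\alpha_t-|\xi-\mu_t|^2,\qquad W(t)=y(t)-(\varphi_t)_+ .$$
We call $(\varphi_t)_+$ the cap and $W(t)$ the wake.

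Table 1 shows the correspondence that Appendix F makes precise.

*Table 1. The GS Algorithm and the delay equation.*

| GS Algorithm | Delay equation |
|---|---|
| increments of $\log t$ | $\theta$ |
| increments of $\mu_t/\sqrt r$ | $q(\theta)$ |
| signed distance from the rim of the cap, divided by $\sqrt r$ | $u$ |
| $W/(2\rho\sqrt r)$ | $M_q$ |
| the identity $\int(\xi-\mu_t)\,y\,d\nu=0$ | Equation (5) |

## 4. Convergence Time of the GS Algorithm

The five propositions below are proved in Appendices B–F. They hold uniformly over all starting points that satisfy (4). The first two describe the initial collapse.

**Proposition 1.** *For $t\ge\sigma^2$,*
$$\sum_ix_i(t)|\xi_i-\mu_t|^2\le C\Big(1+\frac{\sigma}{r^2\sqrt t}\Big).$$
*For $t\ge2n^2$, the numbers $\bar V_t$, $\bar E_t$ and $w_i(t)$ are at most $C$, and $x_i(t)\le\exp(-t/k)$ whenever $|\xi_i-\mu_t|\ge C$. The constants depend on $f$ only through $\min f$ and $\max f$.*

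**Proposition 2.** *The landing point exists and depends continuously on $f$ in the uniform norm. Moreover, $r\mu_t\to z_0$ uniformly for $n^2\le t\le n^7$.*

The next proposition expresses the time average through the past caps. Formula (7) is an approximate form of Skorokhod's reflection formula [13].

**Proposition 3.** *For $t\ge n^4$:*

*(a) $y_i(t)\ge\varphi_t(\xi_i)-C/k$ for all $i\ne j$;*

*(b) $y_i(t)\le\varphi_t(\xi_i)+C/k$ for all $i$ with $x_i(t)>\exp(-n)$.*

*For $t\ge n^6$ and $i\ne j$,*
$$y_i(t)=\max_{n^5\le t'\le t}\frac{t'}{t}\,\varphi_{t'}(\xi_i)_++O(1/k).\tag{7}$$

Now let $f$ be regular. Fix a compact neighbourhood $D'\subset\operatorname{int}D$ of $\gamma\cup\{z_*\}$. Let $t_{\rm exit}\le\infty$ be the first $t\ge n^2$ with $r\mu_t\notin D'$.

**Proposition 4.** *Uniformly for $n^5\le t<t_{\rm exit}$,*
$$|m_t-\mu_t|\le C\sqrt r,\qquad\int|W|\,(|W|+|\varphi_t|)\,d\nu\le Cr^{3/2},$$
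$$\alpha_t=\rho(r\mu_t)^2+O(r^{3/4}),\qquad E_t=\tfrac{2(d+2)}{d+4}\rho(r\mu_t)^2+o(1).$$

Define a continuous vector field $\mathcal V$ by
$$|\mathcal V(z)|\,\mathcal V(z)=\kappa_d\,\rho(z)^3\,\nabla\log f(z).\tag{8}$$

**Proposition 5.** *Uniformly for $t\ge n^7$ with $2t<t_{\rm exit}$,*
$$\mu_{2t}-\mu_t=\sqrt r\,(\log2)\,\big(\mathcal V(r\mu_t)+o(1)\big).$$

These propositions give the main result.

**Theorem 2.** *Assume (2) and let $f$ be regular. The equation $z'=\mathcal V(z)$, $z(0)=z_0$, has a unique solution for $\tau\ge0$. It runs along $\gamma$, first reaches $z_*$ at the finite time*
$$\tau_*=\int_\gamma\frac{|dz|}{\sqrt{\kappa_d\,\rho(z)^3\,|\nabla\log f(z)|}},$$
*and stays there. Put $\tau=r^{3/2}\log t$. Almost surely, as $n\to\infty$, uniformly over all starting vertices and all $t\ge n^5$,*
$$\sum_ix_i(t)\,|p_i-z(\tau)|\to0,\qquad k\big(1-g(x(t))\big)-\tfrac{2(d+2)}{d+4}\rho(z(\tau))^2\to0 .$$

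*Proof.* Off the critical points, $\mathcal V$ is locally Lipschitz and is a positive multiple of $\nabla f$. The solution is therefore unique until it reaches $z_*$. It cannot leave $z_*$, because $f$ does not decrease along solutions.

If $\gamma$ is parametrized by the time $s$ of the gradient flow, then $d\tau/ds\asymp|\nabla f|^{1/2}$. This decays exponentially, so $\tau_*<\infty$.

Put $\zeta_h=r\mu_{2^hn^7}$. By Propositions 2 and 5, $\zeta_0\to z_0$ and, before the exit time,
$$\zeta_{h+1}=\zeta_h+r^{3/2}(\log2)\big(\mathcal V(\zeta_h)+o(1)\big).$$
Between consecutive doublings of $t$, the point $r\mu_t$ moves by $O(r^{3/2})$, by (6) and Proposition 4. This is an Euler scheme with vanishing errors, started at $\tau=7r^{3/2}\log n\to0$. The Arzelà–Ascoli theorem and uniqueness give $r\mu_t-z(\tau)\to0$ on bounded intervals of $\tau$. In particular, there is no exit on such an interval.

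For later times, let $N_\varepsilon$ be the component of $\{f>f(z_*)-\varepsilon\}$ that contains $z_*$. For small $\varepsilon$, the product $\langle\mathcal V,\nabla f\rangle$ is bounded below by a positive constant on $N_{2\varepsilon}\setminus N_\varepsilon$. So, for large $n$, each step from that set increases $f$. The scheme therefore never leaves $N_{2\varepsilon}$ once it has entered $N_\varepsilon$. These sets shrink to $z_*$, so the convergence is uniform over all $t\ge n^5$.

Proposition 1 now gives the first limit, and Proposition 4 gives the second. ∎

Since $r^{-3/2}=(n/\sigma^2)^{3/(2d+4)}$, the following corollary gives the travel time stated in the abstract.

**Corollary 1.** *Under the same assumptions, almost surely the following hold for all fixed $\delta,\varepsilon>0$ and large $n$.*

1. *The sequence $x(t)$ has a limit $x(\infty)$, supported within $o(1)$ of $z_*$.*
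2. *For $n^5\le t\le\exp((\tau_*-\delta)r^{-3/2})$, we have $\|x(t)-x(\infty)\|_1=2-o(1)$. For $t\ge\exp(\tau_*r^{-3/2})$, all but $o(1)$ of the mass of $x(t)$ lies within $o(1)$ of $z_*$.*
3. *From every vertex with $|p_j-z_*|\ge\varepsilon$, the GS Algorithm stops at $x(\infty)$ after one expansion. This includes vertices next to other modes of $f$.*

*Proof.* A fixed point of (1) with support $S$ solves $A_Sx=\lambda\mathbf 1$, $\mathbf 1^Tx=1$. The determinant of this system is analytic in the data and is nonzero when all points coincide. So almost surely there are finitely many fixed points.

By the Baum–Eagon inequality, every accumulation point of $x(t)$ is fixed. Hence $x(t+1)-x(t)\to0$, and the sequence converges. Items 1 and 2 follow from Theorem 2 and the tail bound in Proposition 1.

The limit satisfies $(Ax)_i\le g(x)$ for $i\neq j$, since otherwise $x_i(t)$ would grow geometrically. For the vertex $j$ in item 3,
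$$1-(Ax)_j\ge c\varepsilon^2/\sigma^2>Cr^2/\sigma^2\ge1-g(x).$$
Thus the KKT condition holds. ∎

## 5. Convergence Time for Other GS-type Algorithms

The DSPC Algorithm applies (1) without expansions. Its usual starting point is the barycentre of the simplex.

**Theorem 3.** *Theorem 2 and items 1–2 of Corollary 1 hold for the DSPC Algorithm started at the barycentre, with the same $z_0$, $z_*$ and $\tau_*$. They also hold if the initial weights are perturbed by factors $1+O(\sigma^{-2})$.*

*Proof.* These starting points satisfy (4), which is the only property of $x(0)$ that the proofs use. ∎

## 6. Examples and Verification

**Regular densities.** Let $D$ be the unit ball. For the uniform density, symmetry gives $\eta\equiv0$ and so $z_0=0$. Let $h$ be a $C^2$ function with $\nabla h(0)\ne0$, whose gradient line from $0$ stays in the interior and ends at a nondegenerate interior maximum. The gradient lines from nearby points do the same. By Proposition 2, $f\propto1+\varepsilon h$ is therefore regular for all small $\varepsilon>0$.

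The choice $h(p)=-|p-z_*|^2$ with $|z_*|=1/2$ gives a strictly concave density. Other choices give any number of modes, and $z_*$ may be the lowest of them.

**One dimension.** Here $\rho^3=3/(4f)$ and $\kappa_1=4/15$, so $|\mathcal V|^2=|f'|/(5f^2)$. The logarithm of the travel time is
$$(1+o(1))\,\frac{\sqrt n}{\sigma}\,\left|\int_{z_0}^{z_*}f(z)\sqrt{\frac5{|f'(z)|}}\,dz\right|.$$

**A check on the constant.** The proof obtains $\kappa_d$ by balancing first moments. A formal energy balance gives a second computation, which is not used in the proof.

For $d=1$ and steady speed $\lambda$, the wake described by $M_q$ has $\int W(W+|\varphi|)\,d\nu\approx2f\rho^2\lambda^3r^{3/2}$. The energy falls at twice this rate per unit of $\log t$, as in (13) below. The limiting energy $\frac65\rho^2$ falls at the rate $\frac45\rho^2(|f'|/f)\lambda r^{3/2}$. Equating the two rates gives $\lambda^2=|f'|/(5f^2)$ again.

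## 7. Conclusions and Future Work

On regular random data with bandwidth (2), the GS Algorithm forgets its starting vertex. It collapses onto the landing point in polynomial time, and then needs a stretched-exponential number of steps to reach a mode. The DSPC Algorithm behaves in the same way.

The theorems concern the exact iteration. An implementation that deletes small weights and later restores them by expansion erases the memory behind (7), and needs a separate analysis. Bounded bandwidths are also not covered, since sampling noise then competes with the slope of the density.

## Appendix A. Proof of Theorem 1

A *suffix average* of a function at time $s$ is its average over some interval $[s',s]$ with $0\le s'<s$.

**Lemma 3.** *Let $m$ be a locally bounded, integrable real function on $(0,s_0]$. Let $L(s)$ and $U(s)$ be the infimum and supremum of its suffix averages at $s$, and suppose that $U-L$ is bounded. Let $\lambda\ge0$. Suppose that for each $\varepsilon>0$ there is $\delta>0$ such that, almost everywhere,*

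*(i) $m-L\le\delta$ implies $U-m\le\varepsilon$;*

*(ii) $U-m\le\delta$ implies $m-L\le\lambda+\varepsilon$.*

*Then $L$ is nondecreasing and $U-L\le\lambda$.*

*Proof.* For $s\ge s_1$, a suffix average at $s$ is a convex combination of a suffix average at $s_1$ and an average of $m$ over a subinterval of $[s_1,s]$.

Let $I$ be the essential infimum of $m$ on $[s_1,s_2]$, and suppose that $I<L(s_1)$. On this interval,
$$L\ge I,\qquad U\ge I+(s_1/s_2)(L(s_1)-I),$$
where the second bound comes from the average over $[0,s]$. Times at which $m$ is close to $I$ then contradict (i). Thus $I\ge L(s_1)$, and $L(s_2)\ge L(s_1)$.

Let $\Omega=\sup(U-L)$ and fix $\varepsilon,\delta$. Let $S$ be the essential supremum of $m$ on $[s_1,2s_1]$. On this interval $U\le\max(U(s_1),S)$. If $S>U(s_1)-\delta$, then (ii), applied at times when $m$ is close to $S$, gives $S\le L(2s_1)+\lambda+\varepsilon$. In either case,
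$$S-L(2s_1)\le\Omega':=\max(\Omega-\delta,\lambda+\varepsilon).$$
The interval $[s_1,2s_1]$ has weight at least $1/2$ in each suffix average at $2s_1$. Hence
$$U(2s_1)-L(2s_1)\le\max\big(\Omega',(\Omega+\Omega')/2\big).$$
Taking the supremum over $s_1$ gives $\Omega\le\Omega'$, and so $\Omega\le\lambda+\varepsilon$. ∎

**Differentiating (5).** Put $Q(s)=s\,q(\log s)$ and $Q(0)=0$. Put $m=Q'=q+q'$, where $q$ and $q'$ are evaluated at $\log s$. A subscript $e$ denotes the inner product with $e$.

Let $K(s)$ be the closed convex hull of the suffix averages of $m$ at $s$. It contains $q(\log s)$, and it contains $m(s)$ for almost every $s$. Its diameter is bounded, because
$$\Big|\frac{Q(s)-Q(s')}{s-s'}-q(\log s)\Big|\le\operatorname{Lip}(q)\frac{s'\log(s/s')}{s-s'}\le\operatorname{Lip}(q).$$
Let $L_e$ and $U_e$ be the minimum and maximum of $\langle\cdot,e\rangle$ on $K(s)$. A shift in $u$ gives
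$$s\int M_q(\log s,e,u)\,du=\int\Big[\max_{0\le s'\le s}\big(Q_e(s')-s'u\big)-\big(Q_e(s)-su\big)_+\Big]du .$$
The maximum is attained at $s'=s$ exactly when $u\le L_e(s)$. So the bracket is locally Lipschitz in $s$, with derivative $-(m_e-u)\mathbf 1\{L_e<u\le q_e\}$ almost everywhere. By Fubini's theorem, the integral has derivative
$$\tfrac12(m_e-q_e)^2-\tfrac12(m_e-L_e)^2 .$$
The first term is even in $e$. Therefore (5) implies, for almost every $s$,
$$\int_{S^{d-1}}e\,h(e)^2\,de=2b,\tag{9}$$
where $h(e)=m_e-L_e$ is the support function of the convex set $m(s)-K(s)$. This set contains $0$.

**Directions orthogonal to $b$.** Let $a\perp b$ be a unit vector. Consider any compact convex set containing $0$ whose support function satisfies (9) and $h(-a)=0$. Let $\langle e,a\rangle>0$, and let $e'$ be the reflection of $e$ in $a^\perp$. The set lies in $\{\langle\cdot,a\rangle\ge0\}$, so $h(e)\ge h(e')\ge0$. The $a$-component of (9) forces equality for all such $e$. In particular, $h(a)=0$.

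Uniformly bounded convex sets form a compact family in the Hausdorff metric. So for each $\varepsilon>0$ there is $\delta>0$ such that, for the sets $m(s)-K(s)$, the bound $h(-a)\le\delta$ implies $h(a)\le\varepsilon$. The same holds with $a$ and $-a$ exchanged.

Since $h(a)=m_a-L_a$ and $h(-a)=U_a-m_a$, Lemma 3 with $\lambda=0$ gives $U_a=L_a$. Thus $q_a'=m_a-q_a=0$. If $b=0$, the proof is complete.

**The direction of $b$.** Let $a=b/|b|$. The set $K(s)$ is now a segment parallel to $a$. Since $\int\langle e,a\rangle_+^3\,de=2\omega_{d-1}/(d+1)$, Equation (9) becomes
$$(m_a-L_a)^2-(U_a-m_a)^2=\lambda^2,\qquad\lambda^2=(d+1)|b|/\omega_{d-1}.$$
In particular $m_a-L_a\ge\lambda$. Condition (i) is vacuous for $\delta<\lambda$, and (ii) holds for $\delta\le\varepsilon$. Lemma 3 gives $m_a=L_a+\lambda$ almost everywhere, with $L_a$ nondecreasing.

The smallest suffix average of a nondecreasing function is its full average. Hence $L_a=q_a$ and $q_a'=m_a-q_a=\lambda$. ∎

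## Appendix B. Proof of Proposition 1

By (4) and monotonicity, there is $C_0$ with $g(x(t))\ge1-C_0\sigma^{-2}$ and $\max_ix_i(0)\le C_0\sigma^{-2}$. The zero diagonal gives
$$x_i(t+1)\le x_i(t)\big(1-x_i(t)\big)/g(x(t)).\tag{10}$$
By induction, $x_i(t)\le C_0\sigma^{-2}$ for all $i$ and $t$.

Put $\ell_i(t)=-k\log(Ax(t))_i$, and let $\bar\ell_i(t)$ be its average over the times $l<t$. Then
$$x_i(t)=x_i(0)\exp\big((t/k)(\bar E_t-\bar\ell_i(t))\big).\tag{11}$$
From $1-(Ax)_i=x_i+\sum_hx_h\big(1-\exp(-|\xi_i-\xi_h|^2/k)\big)$ we obtain
$$\ell_i(t)=\big(1+O(\sigma^{-2})\big)\big(|\xi_i-m_t|^2+V_t+w_i(t)\big).\tag{12}$$
All the terms are nonnegative, so averaging gives
$$\bar\ell_i(t)=\big(1+O(\sigma^{-2})\big)\big(|\xi_i-\mu_t|^2+\bar V_t+y_i(t)\big).$$

For $t\ge\sigma^2$, put $R^2=1+k/t+\bar V_t/\sigma^2\le4/r^2$. The ball $B(\mu_t,R)$ contains at least $ckR^d$ vertices, and $\sum_iy_i=k$. So at least $c'kR^d$ of them, other than $j$, have $y_i\le C$. For these vertices,
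$$\bar\ell_i\le\bar V_t+CR^2.$$
Every vertex satisfies $\bar\ell_i\ge\bar V_t+\frac12|\xi_i-\mu_t|^2-CR^2$. The selected vertices have total weight at most 1. Comparing with them in (11) gives
$$x_i(t)\le\frac{Cn\,x_i(0)}{kR^d}\exp\Big(-\frac t{4k}|\xi_i-\mu_t|^2\Big)\qquad\text{if }|\xi_i-\mu_t|\ge CR .$$

Since $t/k\ge R^{-2}$, summing over shells with Lemma 1(a) yields $\sum_{i\ne j}x_i|\xi_i-\mu_t|^2\le CR^2$. If $|\xi_j-\mu_t|\le CR\sqrt{\log n}$, vertex $j$ contributes $O(\sigma^{-2}R^2\log n)=o(R^2)$. Otherwise the tail bound makes its contribution $o(1)$. Thus
$$(t+1)\bar V_{t+1}-t\bar V_t\le\sum_ix_i(t)|\xi_i-\mu_t|^2\le CR^2 .$$

Put $H_t=1+\sigma/(r^2\sqrt t)$. Then $1+k/t\le H_t$ and $(t+1)H_{t+1}-tH_t\ge H_t/3$. For a large constant $C_1$, the bound $\bar V_t\le C_1H_t$ holds at $t=\lceil\sigma^2\rceil$. Whenever it holds, $R^2\le2H_t$ for large $n$, so it persists by induction. This proves the first claim.

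For $t\ge n^2$ we have $H_t\le2$ and $t/k\ge n$. This gives $\bar V_t\le C$ and the stated tail bound. Equation (11) for one selected vertex gives $E_t\le\bar E_t\le C$.

Hence $g\ge1-C_2/k$ from time $n^2$ on. By (10), a weight above $2C_2/k$ shrinks by a factor of at most $1-C_2/k$ in each step, and a weight below that level stays below it. So $w_i(t)\le2C_2$ for $t\ge2n^2$. ∎

## Appendix C. Proof of Proposition 2

Fix $S$, and consider times with $s=t/\sigma^2\le S$. Each step multiplies a weight by $1+O(\sigma^{-2})$. For $i\ne j$, this gives $x_i(t)=O_S(1/n)$ and $\sum_{l<t}x_i(l)=O_S(\sigma^2/n)=o(1)$.

Put $\eta_t=\sigma^{-2}\sum_{l<t}rm_l=s\,r\mu_t$. By (11) and (12), the weights with $i\ne j$ are proportional, up to factors $1+o(1)$, to
$$\exp\big(2\langle p_i,\eta_t\rangle-s|p_i|^2\big).$$
Also $x_j=o(1)$. Weak convergence of the sample is uniform over this equicontinuous family of functions. Therefore
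$$\eta_{t+1}=\eta_t+\sigma^{-2}\big(\Psi(\eta_t,s)+o(1)\big).$$
The derivatives of $\Psi$ are covariances of bounded variables, so $\Psi$ is Lipschitz. Gronwall's inequality gives $r\mu_{\lceil s\sigma^2\rceil}\to\eta(s)/s$ for each $s>0$.

For $t'\ge t\ge\sigma^2$, Equation (6) and Proposition 1 give
$$|r\mu_{t'}-r\mu_t|\le Cr\log(t'/t)+C(\sigma^2/t)^{1/4}.$$
Letting $n\to\infty$ shows that $|\eta(s')/s'-\eta(s)/s|\le Cs^{-1/4}$ for $s'\ge s\ge1$. So $z_0$ exists. It is a locally uniform limit of continuous functions of $f$, and hence is continuous.

Finally, take $t=\lceil s\sigma^2\rceil$ and $n^2\le t'\le n^7$ in the last display. Use $r\log n\to0$, and then let $s\to\infty$. ∎

## Appendix D. Proof of Proposition 3

For $l\ge2n^2$, Proposition 1 and a second-order expansion sharpen (12) to
$$\ell_i(l)=|\xi_i-m_l|^2+V_l+w_i(l)+O\big((1+|\xi_i-\mu_l|^4)/k\big).$$
By (6), $|\mu_l-\mu_t|\le C\log(t/l)$, and the average of $\log^4(t/l)$ over $1\le l<t$ is bounded. The times $l<2n^2$ contribute $O(n^3/t)=O(1/k)$ to the averages, because their terms are $O(r^{-2})=O(n)$. Hence, for $|\xi_i-\mu_t|\le C$,
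$$\bar E_t-\bar\ell_i(t)=\varphi_t(\xi_i)-y_i(t)+O(1/k).$$

For $i\ne j$, Equation (11) bounds the left side above by $(k/t)\log(2n)\le1/k$. This proves (a) for these vertices. For more distant vertices (a) is trivial, since $\alpha_t\le C$.

If $x_i(t)>\exp(-n)$, then $|\xi_i-\mu_t|\le C$ by Proposition 1. Equation (11) then bounds the left side below by $-nk/t\ge-1/k$. This proves (b).

The sequence $t\,y_i(t)$ is nonnegative and nondecreasing, so (a) gives the lower bound in (7). For the upper bound, let $t'$ be the last time in $[n^5,t)$ with $x_i(t')>\exp(-n)$. Then
$$t\,y_i(t)\le t'y_i(t')+C+tk\exp(-n),$$
and we apply (b) at $t'$. If there is no such time, then $t\,y_i(t)\le Cn^5+tk\exp(-n)$. ∎

## Appendix E. Proof of Proposition 4

Let $n^4\le t<t_{\rm exit}$ and omit the index $t$. Write $v=m-\mu$. By Proposition 1, $|v|$, $|\alpha|$ and all $y_i$ are bounded. Note that $1/k\le r^2$, so the exceptional vertex $j$ changes bounded integrands by only $O(r^2)$. Define
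$$\mathcal E=2\bar V+\int y^2d\nu,\qquad G=\int y(y-\varphi)\,d\nu=\int y^2d\nu-\alpha+\bar V=\mathcal E-\bar E .$$

Choose $\hat\rho$ so that $\psi=(\hat\rho^2-|\xi-\mu|^2)_+$ has $\int\psi\,d\nu=1$. By (3), $\hat\rho=\rho(r\mu)+o(r)$. With this radius fixed, put
$$F(\mu')=\int(\hat\rho^2-|\xi-\mu'|^2)_+^2\,d\nu.$$
The second formula in (3) bounds $\nabla F$, and gives $|F(m)-F(\mu)|\le Cr|v|$.

**Upper bound on $\bar E$.** By Proposition 3(a),
$$\int y^2d\nu\ge2\int y\psi\,d\nu-F(\mu)\ge F(\mu)+2(\alpha-\hat\rho^2)-Cr^2 .$$
Since $\bar E-G=2\alpha-\int y^2d\nu$, it follows that
$$\bar E\le G+2\hat\rho^2-F(\mu)+Cr^2 .$$

**Lower bound on $E$.** Proposition 3(a) also gives $\int\varphi_+d\nu\le1+Cr^2$, so $\alpha\le\hat\rho^2+Cr^2$. By Proposition 3(b), all weights outside the ball $B_0=B(\mu,\hat\rho+Cr^2)$ are at most $\exp(-n)$. Expanding $g$ as in Appendix D and completing the square, we get
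$$\begin{aligned}
E&=2V+\int w^2d\nu+O(r^2)\\
&=2\hat\rho^2+\int\big[w^2-2w(\hat\rho^2-|\xi-m|^2)\big]d\nu+O(r^2)\\
&\ge2\hat\rho^2-F(m)+\int_{B_0^c}(\hat\rho^2-|\xi-m|^2)_+^2\,d\nu-Cr^2 .
\end{aligned}$$

Suppose that $|v|\ge r^{2/3}$. For a small constant $c$, the set
$$\{|\xi-m|\le\hat\rho-c|v|,\ \ |\xi-\mu|\ge\hat\rho+c|v|\}$$
lies outside $B_0$ and has volume at least $c'|v|$. By Lemma 1(b), its $\nu$-measure is at least $c''|v|$. The last integral is therefore at least a constant times $|v|^3$. If $|v|<r^{2/3}$, then $|v|^3<r^2$. In both cases,
$$E\ge2\hat\rho^2-F(\mu)-Cr|v|+c|v|^3-Cr^2 .$$

**Closing the estimates.** Monotonicity gives $E\le\bar E$, so
$$0\le\bar E-E\le G+Cr|v|-c|v|^3+Cr^2\le G+Cr^{3/2}-\tfrac c2|v|^3 .$$
The function $\mathcal E$ is quadratic in $y$, and $y(t+1)-y(t)=(w-y)/(t+1)$. Proposition 3(b) gives $\int(y-\varphi)w\,d\nu\le Cr^2$. Hence
$$(t+1)(\mathcal E_{t+1}-\mathcal E_t)=2\int(y-\varphi)(w-y)\,d\nu+O(1/t)\le-2G+Cr^2.\tag{13}$$
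Also $(t+1)(\bar E_{t+1}-\bar E_t)=E-\bar E$. Subtracting gives
$$(t+1)G_{t+1}\le tG_t+Cr^{3/2}.$$
Since $G_{n^4}\le C$ and $1/n\le r^{3/2}$, we have $G_t\le Cr^{3/2}$ for $t\ge n^5$. The bound on $\bar E-E$ then gives $|v|\le C\sqrt r$. The two energy bounds give $E=2\hat\rho^2-F(\mu)+o(1)$, which by (3) is the stated value.

Finally, $G=\int W(W+|\varphi|)\,d\nu$. The wake can be negative only where $\varphi>0$. There it is at least $-C/k$, except at vertex $j$. Hence
$$\int|W|(|W|+|\varphi|)\,d\nu\le G+Cr^2\le Cr^{3/2}.$$
Split at $|\varphi|=1$ and apply Cauchy–Schwarz on $\{|\varphi|\le1\}$. This gives $\int|W|\,d\nu=O(r^{3/4})$. Thus $\int\varphi_+d\nu=1+O(r^{3/4})$, and (3) yields the estimate for $\alpha$. ∎

## Appendix F. Proof of Proposition 5

Take any sequence of starting points and of times $t_n\ge n^7$ with $2t_n<t_{\rm exit}$. It suffices to prove the claim along a subsequence. Put
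$$q_n(\theta)=r^{-1/2}\big(\mu_{\lfloor t_n\exp\theta\rfloor}-\mu_{t_n}\big),\qquad-\log n\le\theta\le\log2 .$$
By (6) and Proposition 4,
$$|\mu_t-\mu_{t'}|\le C\sqrt r\log(t/t')\qquad(n^5\le t'\le t\le2t_n).$$
We may therefore assume that $q_n$ converges locally uniformly to a Lipschitz path $q$ on $(-\infty,\log2]$, and that $r\mu_{t_n}\to z\in D'$. Write $\rho=\rho(z)$.

Fix $\theta$ and put $t=\lfloor t_n\exp\theta\rfloor$. Since $\int(\xi-\mu_t)y\,d\nu=0$, Equation (3) gives
$$\frac1r\int(\xi-\mu_t)W\,d\nu\ \to\ -\frac{2\omega_d\rho^{d+4}}{(d+2)(d+4)}\nabla f(z).\tag{14}$$
We now compute the left side in a second way. Use the coordinates
$$\xi=\mu_t+(\sqrt{\alpha_t}+\sqrt r\,u)\,e,\qquad e\in S^{d-1},$$
and fix a large $R$.

**Outside the layer $|u|\le R$.** Here $|\varphi_t(\xi)|\ge R\sqrt r\,|\xi-\mu_t|$. By Proposition 4, this region contributes at most $C/R$ to (14). Vertex $j$ contributes $o(1)$ if it lies inside the layer.

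**Inside the layer.** Let $n^5\le t'\le t$ and $\Delta=\log(t/t')$. Proposition 4 gives $\alpha_{t'}-\alpha_t=O(r^{3/4}(1+\Delta))$. Expanding the square,
$$\varphi_{t'}(\xi)=2\sqrt{\alpha_t}\,\big(\langle\mu_{t'}-\mu_t,e\rangle-\sqrt r\,u\big)+O_R\big(r^{3/4}(1+\Delta^2)\big).$$
In (7) this term carries the factor $\exp(-\Delta)$, so large $\Delta$ is uniformly negligible. Hence, uniformly over the vertices $i\ne j$ in the layer,
$$W_i/\sqrt r=2\rho\,M_q(\theta,e,u)+o(1).$$

Apply Lemma 1(b) to intersections of spherical shells with simplicial cones. It shows that $r^{-1/2}\nu$, in the coordinates $(e,u)$, converges weakly on the layer to $f(z)\rho^{d-1}\,de\,du$. Also $\xi-\mu_t=\rho e+o(1)$ there.

Letting $n\to\infty$ and then $R\to\infty$, the left side of (14) tends to
$$2\rho^{d+1}f(z)\int_{S^{d-1}}\int_{\mathbb R}e\,M_q(\theta,e,u)\,du\,de .$$
So $q$ satisfies (5) with
$$b=\frac{\omega_d\,\rho^3}{(d+2)(d+4)}\nabla\log f(z).$$
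By Theorem 1 and (8), $q(\theta)=\theta\,\mathcal V(z)$. Taking $\theta=\log2$ and using the continuity of $\mathcal V$ completes the proof. ∎
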